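\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{defn}[thrm]{Definition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}

\title{Subquadratic Dissemination of Uncoded Data on Time-Varying Graphs against a Weakly Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given $n$ nodes and $n$ data, we ask how soon every node can hold every datum when a node may broadcast only one uncoded datum per iteration, without knowing who will hear it. The communication graph is symmetric and connected, and is otherwise chosen afresh at each iteration by an adversary. If the adversary sees the current coin tosses, then $\Omega(n^2/\log n)$ iterations are known to be necessary, even with headers of unlimited size. Dutta, Pandurangan, Rajaraman and Sun asked what happens if it sees only the past. We show that the quadratic barrier then disappears. A distributed randomized algorithm finishes in $O(n^{27/14}\log n)$ iterations, in expectation and with high probability, from any initial distribution of the data. The nodes need not know $n$, they never err, and they stop simultaneously. The algorithm uses node identifiers and headers of $O(n^2\log n)$ bits, which never depend on the values of the data.
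\end{abstract}

\section{Introduction}\label{sec:intro}

Flooding is indifferent to mobility. If every node sends all that it knows, and the graph is connected at all times, then all data are everywhere after $n-1$ iterations. Topley \cite{top} studies how far the connectivity can be weakened without losing this bound, and how the nodes can tell when to stop. He also points to its cost: a signal may have to carry all $n$ data, most of which the receiver already has. He asks how such redundancy can be traded against speed.

We consider the other end of this trade. A signal carries at most one datum, unaltered, together with a header for bookkeeping. As in \cite{top}, a node does not know its neighbors when it transmits. Flooding the data one after another now takes $n(n-1)$ iterations.

Against an adversary that chooses the graph after seeing which datum each node is about to send, this is optimal up to a logarithmic factor \cite{dprs}. The lower bound allows arbitrary headers and even central control. However, such an adversary reacts to signals that have not yet been sent. The authors of \cite{dprs} therefore ask for the complexity of the problem against a \emph{weak} adversary, which knows the whole past but not the coin tosses of the current iteration. To our knowledge no published algorithm in that model achieves $O(n^{2-\epsilon})$ from an arbitrary start.

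We give such an algorithm for symmetric connected graphs. It is distributed, uses headers of $O(n^2\log n)$ bits, and takes $O(n^{27/14}\log n)$ iterations (Thm.~\ref{main}). Hiding a single iteration of coin tosses is thus worth a polynomial factor. We do not determine the best exponent.

The idea is that dissemination is fast whenever many nodes differ from one another, since a connected graph must then contain many useful links. The difficult state has a large group of nodes with nearly the same knowledge, fed through a single link. We \emph{pump} different data to different members of this group, after which the group spreads them internally in parallel. The main obstacle is the broadcast itself. One signal may be heard by many nodes, none of which knows about the others, and the resulting duplicates can clog the pump. We remove duplicates by local elections. To defeat an election the adversary must keep its candidates apart, and we show that keeping them apart creates useful links.

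\subsection{Related Work}

The model is due to Kuhn, Lynch and Oshman \cite{klo}, who gave an $O(n^2)$ algorithm. The $\Omega(n^2/\log n)$ bound of \cite{dprs} was extended in \cite{hk}, and was adapted to the number of signals in \cite{akk}. Network coding takes $O(n)$ iterations when signals are long \cite{hkar}, but it combines data and so lies outside the class considered here.

Earlier subquadratic results for uncoded data need some further advantage. In \cite{dprsv} there is a near-linear algorithm against a weak adversary, in which neighbors compare their sets before sending and each node starts with a random constant fraction of the data. The papers \cite{dprs,dprsv} also give schedules for graph sequences known in advance. The closest work is that of Augustine, Avin, Liaee, Pandurangan and Rajaraman \cite{aal}. They give a \emph{centralized} algorithm with $\tilde O(n^{3/2})$ iterations against an \emph{oblivious} adversary, which fixes all graphs beforehand, and they leave the distributed problem open.

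Several of our ingredients have earlier forms. The plan of first scattering data and then exchanging them appears in \cite{aal}. Moving items from higher to lower piles is the slide, or local balancing, mechanism \cite{agr,al}. Choosing the receiver of a broadcast after the fact is used in backpressure routing \cite{nu}. The windows of Def.~\ref{defwin} resemble the sketches of \cite{bro}.

\subsection{Outline}

Sec.~\ref{sec:model} states the model and the goals. Sec.~\ref{sec:rules} bounds the progress made by two simple forwarding rules. Sec.~\ref{sec:main} presents the algorithm and the main theorem. Sec.~\ref{sec:con} concludes. All proofs are in the Appendix (Sec.~\ref{sec:app}).

\section{Model Assumptions and Algorithmic Goals}\label{sec:model}

The network $\V$ has $n\ge2$ nodes with distinct identifiers of $O(\log n)$ bits. They start together at time $0$ and do not know $n$. There is a set $\D$ of at most $n$ data, with distinct names of $O(\log n)$ bits. Node $i$ holds the set $\K_i(k)\subseteq\D$ at time $k$, and each datum is initially held by at least one node. The setting of \cite{top} is $\K_i(0)=\{d_i\}$.

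At iteration $k$ the nodes communicate over a graph $G(k)=\{\V,\mathcal E(k)\}$. Throughout, $G(k)$ is \emph{symmetric and connected}, and we treat it as an undirected graph.

\begin{defn}\label{deffwd}
Forwarding algorithm: at iteration $k$ each node $i$ composes one signal, consisting of a header and at most one datum of $\K_i(k)$ with its name. All neighbors of $i$ in $G(k)$ receive the signal and add the datum to their sets. The signal depends only on the initial state of $i$, its private coins, and the signals that it received before iteration $k$. Headers and decisions do not depend on the values of the data.
\end{defn}

In particular, a node learns who its neighbors are only from their signals, when it is too late to change its own.

\begin{defn}\label{defadv}
Weak adversary: $G(k)$ is chosen with knowledge of the algorithm and of the entire execution up to time $k$, including all earlier coin tosses. The coins for iteration $k$ are tossed afterwards.
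\end{defn}

\subsection{Algorithmic Goals}

We use the terminology of \cite{top}.

\begin{defn}
Knowledge Problem (KP): every node must obtain all of $\D$.
\end{defn}

\begin{defn}
Termination Problem (TP): once KP is solved, every node must stop transmitting.
\end{defn}

KP contains the collection and dissemination problems of \cite{top}. We measure progress by the \emph{deficit}
\[
\Phi(k)=\sum_{i\in\V}|\D\setminus\K_i(k)| .
\]
The \emph{gain} of iteration $k$ is $\Phi(k)-\Phi(k+1)$. Let $\mu(k)$ be its conditional expectation given the past and $G(k)$. Against a weak adversary, the coins of different nodes are still fresh and independent under this conditioning.

\section{Main Results: Forwarding Rules}\label{sec:rules}

Let $\rho_k(i,j)$ be the size of the symmetric difference of $\K_i(k)$ and $\K_j(k)$. The first rule is effective when the knowledge sets are far apart.

\begin{lem}\label{lemuni}
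If every node $i$ with $\K_i(k)\neq\emptyset$ sends a uniformly random element of $\K_i(k)$, then
\[
\mu(k)\ \ge\ \frac1{2n}\sum_{\{i,j\}\in\mathcal E(k)}\rho_k(i,j).
\]
\end{lem}

This gives little when the sets are nested. The second rule covers that case.

\begin{defn}\label{defwin}
Window rule $(L,s)$: let $L\subseteq\D$ be totally ordered and let $s\ge1$ be an integer. The window $\W_i$ consists of the $s$ highest elements of $\K_i(k)\cap L$, or of all of them if there are fewer. Node $i$ sends each element of $\W_i$ with probability $1/s$, and otherwise sends no datum. A datum is \emph{visible} if it lies in some window.
\end{defn}

\begin{lem}\label{lemwin}
If $v$ data are visible under the window rule $(L,s)$, then $\mu(k)\ge (v-s)/(2s)$.
\end{lem}

It therefore suffices to make many more than $s$ data visible, in such a way that they cannot become invisible without a large gain.

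\section{Main Results: Subquadratic Dissemination}\label{sec:main}

\subsection{The Census and the Plan}\label{sec:plan}

A \emph{census} lasts $n$ iterations, in which no data are sent. Each node floods, in the headers, a record with its identifier and the names of its data. At the end all nodes know all knowledge sets. The first census also reveals $n$, by the stopping rule used in \cite{klo,top}: a node stops at the first time $k$ at which it has at most $k$ records.

Let $\nu$ be the least power of two with $\nu\ge n$. Let $p$ be the largest power of two with $2^{48}p^{14}\le\nu$, or $p=1$ if there is none. Thus $p=\Theta(n^{1/14})$. Put
\begin{equation}\label{par}
\begin{aligned}
\Delta&=\nu/p, & s&=\nu/(2^6p^2),\\
\theta&=\nu/(2^{14}p^4), & N&=4p\nu/\theta=2^{16}p^5,\\
H&=4N^2 .
\end{aligned}
\end{equation}
After a census, let $a=\Phi/n$ be the average number of missing data.

If $a<64\Delta$, the algorithm \emph{finishes}. The data are taken in turn, and all current holders of a datum send it for as many iterations as there were nodes lacking it at the census. Then all nodes stop.

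If $a\ge64\Delta$, the algorithm runs a \emph{stage}, followed by another census. In this case $p>64$, the parameters (\ref{par}) are integers, and
\begin{equation}\label{ord}
3N\le H\le\theta<\Delta/2,\qquad N<\nu/p^3 .
\end{equation}
Every node computes the same plan for the stage, using the census sets $\K_i$ and breaking ties by identifiers and names.

\begin{enumerate}
\item Among the nodes that miss at least $a/2$ data, choose a node $o$ with the largest number of nodes within distance $\Delta$, in the metric $\rho$. Set $A=\K_o$.
\item Call node $i$ \emph{low} if $|\K_i\setminus A|\le\Delta$. If some datum outside $A$ is held by at least $p$ low nodes, add it to $A$ and call $p$ of these nodes its \emph{witnesses}. Repeat, updating the low nodes, until $\lfloor a/4\rfloor$ data have been added or no such datum exists.
\item Let $L$ be $\D\setminus\K_o$, ordered as follows. The added data come lowest, in the order of their addition. The data outside the final set $A$ lie above them.
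\end{enumerate}

From now on $A$ is the final set, and ``low" refers to this set and to the census. The other nodes are \emph{high}. A stage has four phases:
\begin{enumerate}
\item[I.] the rule of Lem.~\ref{lemuni}, for $\nu$ iterations;
\item[II.] the window rule $(L,2\Delta)$, for $4\nu$ iterations;
\item[III.] the pump described next, for $2\nu$ iterations;
\item[IV.] the window rule $(\D\setminus A,s)$, for $\nu$ iterations.
\end{enumerate}

\subsection{The Pump}\label{sec:pump}

Let $e_i(k)=|\K_i(k)\setminus A|$. At time $k$, node $i$ is a
\[
\begin{array}{ll}
\textit{sink} & \text{if } e_i(k)<\theta,\\
\textit{relay} & \text{if } \theta\le e_i(k)<\Delta/2,\\
\textit{source} & \text{if } e_i(k)\ge\Delta/2 .
\end{array}
\]
A node's status can only move down this list, and high nodes are sources. Each relay keeps a \emph{pile} of tickets, initially empty. A ticket names a datum that the relay holds. Giving up a ticket does not mean forgetting the datum. Let $\hat h_i$ be the size of the pile at the start of an iteration. Every header states the sender's identifier, its status and, for a relay, $\hat h_i$.

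The pump has $\nu$ \emph{steps}, grouped into \emph{blocks} of $4p$ steps. A step is a \emph{transfer} iteration followed by a \emph{mixing} iteration.

\smallskip
\noindent\textbf{(P1) Mixing.} Every node with $e_i>0$ sends a uniformly random element of $\K_i\setminus A$.

\smallskip
\noindent\textbf{(P2) Transfer.} Each source sends a uniformly random element of $\K_i\setminus A$. Each relay with a nonempty pile sends the datum of one of its tickets. Sinks send no datum.

\smallskip
\noindent\textbf{(P3) Grants.} After a transfer iteration, a relay $i$ that sent a datum examines the headers it received. If a neighbor was a sink, the ticket is \emph{delivered} to the sink neighbor with least identifier, and disappears. Otherwise let $j$ be a relay neighbor with least $\hat h_j$, if there is one. If
\[
\hat h_j<H\quad\text{and}\quad \hat h_j\le\hat h_i-2N,
\]
then $i$ removes the ticket from its pile and \emph{grants} it to $j$. In all other cases $i$ keeps it.

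Node $j$ has heard the datum, but does not yet know of the grant. All later headers of $i$ list, for each $j$, the time of the latest grant from $i$ to $j$. When $j$ first reads of a grant, it puts the ticket on its pile.

\smallskip
\noindent\textbf{(P4) Candidates.} Suppose that a relay $i$ with $\hat h_i<H$ hears a source in a transfer iteration $k$, and is not yet a candidate in the current block. It then becomes a \emph{candidate} of that block, for the datum of its source neighbor with least identifier. Its \emph{rank} is $(k,i)$, ordered lexicographically.

\smallskip
\noindent\textbf{(P5) Elections.} The $2N$ steps after a block are its \emph{waiting period}. Until that period ends, every node puts in its headers the least rank it knows for the block. At the end of the period, each candidate that is still a relay and knows of no smaller rank \emph{issues} a ticket for its datum and puts it on its pile.

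\smallskip
A relay that becomes a source abandons its tickets and candidacies, as do all relays when the pump ends.

\subsection{The Gain of a Stage}

Fix the execution up to the start of a stage. Let $\Gamma$ be the total gain of the stage, and let $M$ be the sum of $\mu(k)$ over its iterations. Then $\mathbb E\Gamma=\mathbb EM$. Put
\[
Q=pa/16\le p\nu/16 .
\]
An execution of the stage is \emph{slow} if $\Gamma<Q$ and $M<Q$. The next four lemmas hold for every slow execution. The first says that Phases I and II dispose of all states except the one for which the pump is designed.

\begin{lem}\label{lemstr}
In a slow execution:
\begin{enumerate}
\item[(a)] there are at least $\nu/p^3$ low nodes;
\item[(b)] $\sum_{i\ \mathrm{low}}e_i(k)\le2p\nu$ throughout the stage;
\item[(c)] there is a source throughout the pump.
\end{enumerate}
\end{lem}

Let $Y(k)$ be the set of low nodes with $e_i(k)\ge\theta/2$. It increases with $k$ and contains all relays. In a slow execution, (b) gives
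\begin{equation}\label{Y}
|Y(k)|\le N .
\end{equation}
By (a) and (\ref{ord}) some low node lies outside $Y(k)$, so there is always a sink. Let $\kappa(k)$ be the number of components of the subgraph of $G(k)$ induced on $Y(k)$ that contain a relay.

\begin{lem}\label{lemmix}
In a slow execution, $\mu(k)\ge\kappa(k)/4$ at every mixing iteration.
\end{lem}

A slow execution thus has few components on average. The elections then work well enough to limit the number of tickets.

\begin{lem}\label{lemel}
In a slow execution at most $\nu/8$ tickets are issued.
\end{lem}

Call a step \emph{open} if, in its transfer iteration, some source is adjacent to a sink or to a relay with $\hat h<H$. Call a block open if it contains an open step. The adversary can close a step only by surrounding the sources with full piles, and so few tickets cannot keep the piles full for long.

\begin{lem}\label{lemopen}
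In a slow execution at least $\Delta/8$ blocks are open. At all times, each relay has at most $2H$ tickets and undecided candidacies in total, counting tickets granted to it of which it does not yet know.
\end{lem}

Each open block sends a fresh random datum into the low nodes, and the pump spreads these data thinly. Phase IV then produces the required gain.

\begin{prop}\label{propstage}
A stage is slow with probability at most $1/2$. Consequently a stage that starts with deficit $\Phi$ has $\mathbb E\Gamma\ge p\Phi/(64n)$.
\end{prop}

\begin{thrm}\label{main}
Let the graphs $G(k)$ be symmetric and connected, and let them be chosen by a weak adversary. For any initial distribution of at most $n$ data, the algorithm above is a forwarding algorithm, with headers of $O(n^2\log n)$ bits, that solves KP and TP with probability one. When it stops, all nodes stop together, know $n$, and hold $\D$. Its expected number of iterations is
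\[
O\big(n^{27/14}\log n\big).
\]
For every fixed $c$, a bound of the same order holds with probability at least $1-n^{-c}$.
\end{thrm}

A \emph{strong} adversary also sees the coins of iteration $k$ before it chooses $G(k)$. Theorem 5 of \cite{dprs} states that if each of $m$ data starts at exactly one node, then every online token-forwarding algorithm needs $\Omega(mn/\log n)$ iterations against a strong adversary. It places no limit on headers. For deterministic algorithms the two adversaries coincide, so we obtain two separations.

\begin{cor}
Let each node start with one datum of its own, let the graphs be symmetric and connected, and let headers be unrestricted. For forwarding algorithms, KP is faster by a factor $\Omega(n^{1/14}/\log^2n)$ against a weak adversary than against a strong one. Against a weak adversary, randomized algorithms are faster than deterministic ones by the same factor.
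\end{cor}

\section{Conclusion}\label{sec:con}

On symmetric connected graphs, and with large headers, uncoded data can be disseminated in subquadratic time without central control and without advance knowledge of neighbors. This holds even if the topology reacts to everything that has already happened. The near-quadratic lower bound for this problem depends on the adversary's ability to anticipate the current transmissions.

\subsection{Future Work}

Three questions remain. First, the exponent $27/14$ is unlikely to be optimal, and the constants in (\ref{par}) make the result purely asymptotic. Second, the large headers are needed only for the census, since the pump uses $O(n\log n)$ bits. We do not know whether logarithmic headers suffice against a weak adversary. Third, the digraphs of \cite{top} are not covered. We use symmetry in the gain estimates and, above all, in (P3), where a sender infers who heard it from the signals that it heard.

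\section{Appendix}\label{sec:app}

We use twice the following fact. For independent events whose probabilities are at least $q_1,\ldots,q_r$, with $\sum q_i\le1$,
\begin{equation}\label{union}
\mathbf P[\text{some event occurs}]\ \ge\ 1-e^{-\sum q_i}\ \ge\ \tfrac12\textstyle\sum q_i .
\end{equation}

\noindent\textbf{Lemma \ref{lemuni}} \emph{Proof.}
Let $d\notin\K_j(k)$, and suppose that $t\le n$ neighbors of $j$ hold $d$. Each sends $d$ with probability at least $1/n$. By (\ref{union}), $j$ receives $d$ with probability at least $t/(2n)$. The sum of $t$ over all such pairs $(j,d)$ is the sum of $\rho_k$ over the edges. \qed

\medskip
\noindent\textbf{Lemma \ref{lemwin}} \emph{Proof.}
Let $\mathcal P$ be the set of pairs $(j,d)$ such that $j$ lacks $d$ and $d$ lies in the window of a neighbor of $j$. Each such pair is gained with probability at least $1/s$. It suffices to show that $v-s\le2|\mathcal P|$.

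Root a spanning tree of $G(k)$ at any node $z$. At least $v-s$ visible data lie outside $\W_z$. For each such $d$, walk to the root from a node whose window contains $d$. This yields a node $i$, with parent $j$, such that $d\in\W_i\setminus\W_j$. We charge $d$ to $i$.

If $j$ lacks $d$, then $(j,d)\in\mathcal P$. These pairs are distinct for distinct $d$, so there are at most $|\mathcal P|$ data of this kind.

If $j$ holds $d$, then $|\W_j|=s$ and all of $\W_j$ lies above $d$. Since $d\in\W_i$, every element of $\W_j$ that $i$ holds is in $\W_i$. Hence $(i,d')\in\mathcal P$ for all $d'\in\W_j\setminus\W_i$. Moreover
\[
|\W_i\setminus\W_j|\le|\W_j\setminus\W_i|,
\]
because $|\W_i|\le s=|\W_j|$. Node $i$ has only one parent. So the number of data of this second kind charged to $i$ is at most the number of pairs in $\mathcal P$ with first entry $i$. Summing over $i$ gives at most $|\mathcal P|$ data of the second kind. \qed

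\medskip
\noindent\textbf{Lemma \ref{lemstr}} \emph{Proof.}
(a) Since $M<p\nu/16$, some iteration $k$ of Phase I has $\mu(k)<p/2$. By Lem.~\ref{lemuni} the edges of $G(k)$ have total $\rho_k$-length less than $p\nu$. Traverse a spanning tree and apply the triangle inequality. This gives an ordering of all nodes in which consecutive distances sum to less than $2p\nu$.

Each datum gained since the census affects at most two of these distances, each by one. At the census, therefore, the same ordering had length less than $2p\nu+2\Gamma<8p\nu$. Cut it greedily into segments of length at most $\Delta$. There are at most $8p^2+1\le9p^2$ segments.

Let $f$ nodes miss at least $a/2$ data. Then $na\le fn+na/2$, so $f\ge a/2\ge32\nu/p$. Some segment contains at least $32\nu/(9p^3)\ge\nu/p^3$ of these nodes, and they are all within distance $\Delta$ of one another. By the choice of $o$, at least $\nu/p^3$ nodes are within distance $\Delta$ of $o$. They are low, since $A\supseteq\K_o$.

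\smallskip
Before proving (b) and (c) we note the following. Suppose that at least $a/8$ data are visible throughout Phase II. Since $a\ge64\Delta$, Lem.~\ref{lemwin} gives
\begin{equation}\label{ph2}
M\ \ge\ 4\nu\cdot\frac{a/8-2\Delta}{4\Delta}\ \ge\ 4\nu\cdot\frac{a}{64\Delta}\ =\ Q ,
\end{equation}
which is impossible in a slow execution.

\smallskip
(b) Suppose that the plan added $\lfloor a/4\rfloor$ data to $A$. A witness of an added datum $d$ was low when $d$ was added. At the census it therefore held at most $\Delta$ elements of $L$ at or above $d$. It follows that a node witnesses at most $\Delta$ data, and that $d$ stays in the window of a witness until that witness has gained more than $\Delta$ data.

At most $\Gamma/\Delta$ nodes gain this much, and together they act as witnesses at most $\Gamma$ times. Each added datum has $p$ witnesses. So at most $\Gamma/p<a/16$ added data ever become invisible in Phase II. At least $\lfloor a/4\rfloor-a/16\ge a/8$ remain visible, and (\ref{ph2}) gives a contradiction.

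The plan therefore stopped because every datum outside $A$ was held by fewer than $p$ low nodes. The sum in (b) was at most $pn$ at the census, and it increases by at most $\Gamma<p\nu$.

\smallskip
(c) At least $a/2-a/4=a/4$ data lie outside $A$, and each is held by some node. Suppose that there is no source at the end of Phase II. Throughout that phase every node then holds fewer than $\Delta/2$ data outside $A$. These data are the highest elements of $L$, so all of them are visible. Again (\ref{ph2}) gives a contradiction. A source remains a source. \qed

\medskip
\noindent\textbf{Lemma \ref{lemmix}} \emph{Proof.}
Write $F_i=\K_i(k)\setminus A$. Let $C$ be one of the $\kappa(k)$ components, and let $u\in C$ be a relay. Since $G(k)$ is connected and $Y(k)\ne\V$, there is a path from $u$ that stays in $C$ until its last node $z\notin Y(k)$.

If $z$ is low, then $e_z<\theta/2\le e_u/2$, and we direct the path from $u$ to $z$. If $z$ is high, then $e_z>\Delta>2e_u$, and we direct it from $z$ to $u$. In both cases $e$ at least halves along the path, and the tail of every arc has $e\ge\theta/2$.

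For an arc $(i,j)$ put $\delta_{ij}=|F_i\setminus F_j|/|F_i|$. Then $e_j\ge(1-\delta_{ij})e_i$. Along the path we therefore have
\[
1-\sum\delta_{ij}\ \le\ \prod(1-\delta_{ij})\ \le\ \tfrac12 ,
\]
so $\sum\delta_{ij}\ge1/2$.

The paths of different components share no edge. A node $j$ is the head of at most $\kappa(k)\le N$ arcs of these paths. Each tail sends a given datum with probability at most $2/\theta$, and $2N/\theta\le1$. Apply (\ref{union}) to each datum that $j$ lacks. The expected gain of $j$ is then at least half the sum of $\delta_{ij}$ over the arcs entering $j$. Summing over $j$ gives $\mu(k)\ge\kappa(k)/4$. \qed

\medskip
\noindent\textbf{Lemma \ref{lemel}} \emph{Proof.}
Consider a block whose waiting period ends within the pump. Call its candidates that issue tickets \emph{winners}, and let there be $\sigma$ of them. Each winner is a relay throughout the waiting period.

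For a winner $u$, let $I_u$ be the set of nodes that know a rank for this block no larger than that of $u$. This set contains $u$ and only grows. It never contains a winner of larger rank. Suppose that at iteration $k$ such a winner lies in the same component of the subgraph on $Y(k)$ as $u$. Some edge of the component then leaves $I_u$, so a new node of $Y(k)$ joins $I_u$. The sets $Y(k)$ are nested, so by (\ref{Y}) this happens at most $N$ times.

Thus $u$ is the winner of largest rank in its component during at least $N$ of the $2N$ mixing iterations of the waiting period. A component has at most one such winner. The sum of $\kappa(k)$ over these iterations is therefore at least $N\sigma$.

Each step lies in the waiting periods of at most $2N/(4p)$ blocks. Sum over the blocks and use Lem.~\ref{lemmix}. The number of issued tickets is at most
\[
\frac1{2p}\sum_{k\ \mathrm{mixing}}\kappa(k)\ \le\ \frac{2M}{p}\ \le\ \frac\nu8 . \tag*{\qed}
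\]

\noindent\textbf{Lemma \ref{lemopen}} \emph{Proof.}
For a relay $j$, let $h_j$ count the tickets on its pile together with those granted to it of which it does not yet know. When $i$ makes a grant to $j$, the two are adjacent, so $j$ reads of the previous grant from $i$ in that same iteration. Hence at most one grant from each $i$ is unknown to $j$. By (\ref{Y}) at most $N$ nodes are ever relays, so
\begin{equation}\label{hh}
\hat h_j\le h_j\le\hat h_j+N .
\end{equation}

A relay receives grants or starts a candidacy only in an iteration in which $\hat h_j<H$. After such an iteration $h_j\le H+2N$, and it has at most $2N/(4p)+1\le N$ undecided candidacies. At no other time does the sum of these two numbers increase. The sum is therefore always at most $H+3N\le2H$. This is the second claim.

For the first claim, define
\[
\Psi=\tfrac12\sum_{j\ \mathrm{relay}}h_j^2 .
\]
It starts at $0$, and issuing a ticket increases it by at most $2H$. Changes of status do not increase it.

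In a transfer iteration, let relay $j$ receive $x_j\le N$ tickets and give up $y_j\le1$. Its term in $\Psi$ changes by at most
\[
h_j(x_j-y_j)+\tfrac12(Nx_j+y_j).
\]
Distribute these amounts among the tickets that move. By (\ref{hh}), a grant from $i$ to $j$ contributes at most
\[
h_j-h_i+\tfrac12(N+1)\ \le\ -(\hat h_i-\hat h_j-2N)\ \le\ 0 .
\]
A delivery by $i$ contributes at most $-(\hat h_i-\frac12)<0$. So $\Psi$ decreases by at least $\sum_i\gamma_i$, where $\gamma_i\ge0$ is $\hat h_i-\hat h_j-2N$ for a grant, $\hat h_i-\frac12$ for a delivery, and $0$ if $i$ gives up no ticket.

Set $\hat h_j=0$ for sinks. Let $j$ be any neighbor of a relay $i$ that is either a sink or a relay with $\hat h_j<H$. Rule (P3) prefers sinks, and otherwise chooses the least pile. Hence
\begin{equation}\label{gam}
\gamma_i\ \ge\ \hat h_i-\hat h_j-2N .
\end{equation}
If $i$ gives up no ticket, the right-hand side is not positive, so (\ref{gam}) holds in that case too.

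Now consider a step that is not open. Sources and sinks both exist. Take a shortest path from the sources to the sinks in the graph of the transfer iteration. Its interior nodes are relays, and there are at most $N$ of them. As the step is not open, there is at least one, and the first has $\hat h\ge H$. Sum (\ref{gam}) along the path, starting from the last relay with $\hat h\ge H$. This shows that $\Psi$ decreases by at least $H-2N^2=H/2$.

Since $\Psi\ge0$, Lem.~\ref{lemel} shows that at most $4\cdot\nu/8=\nu/2$ steps are not open. So at least half of the $\nu/(4p)$ blocks are open, which is $\Delta/8$ blocks. \qed

\medskip
\noindent\textbf{Proposition \ref{propstage}} \emph{Proof.}
In any execution, slow or not, we \emph{mark} one transmission in each open block, at the first open step of the block. If that step creates candidates, we mark the transmission taken by the candidate of least rank. This candidate has the least rank in the whole block. Otherwise a source is adjacent to a sink. We then choose such a pair by least identifiers and mark the transmission between them.

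The sender of a marked transmission is determined by the past and the current graph, before the coins are tossed. Its datum is therefore uniform on a set of at least $\Delta/2$ data outside $A$. This holds conditionally on all earlier marked data.

Consider the first $\Delta/8$ marked transmissions, or all of them if there are fewer. Let $Z$ be the number of these that repeat an earlier marked datum. Each does so with conditional probability at most $1/4$. Hence $\mathbb EZ\le\Delta/32$ and
\[
\mathbf P[Z\ge\Delta/16]\le1/2 .
\]
It remains to show that no slow execution has $Z<\Delta/16$.

Suppose that one does. By Lem.~\ref{lemopen}, at least $\Delta/16$ distinct data are marked. Choose one marked transmission for each, and give the datum a \emph{keeper} as follows.
\begin{itemize}
\item If the transmission went to a sink, that sink is the keeper.
\item Otherwise it went to the candidate of least rank in its block. Either this candidacy is abandoned, or it issues a ticket, which we follow through its grants. If the ticket is delivered, the receiving sink is the keeper. If the candidacy or the ticket is abandoned, the relay to which it then belongs is the keeper.
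\end{itemize}
In every case the keeper is a low node that holds the datum.

We next bound the number of data kept by one node. By Lem.~\ref{lemopen} it keeps at most $2H$ as a relay. For the data that it keeps as a sink, consider the last iteration in which it receives one. It held fewer than $\theta$ data outside $A$ at the start of that iteration. During the iteration it receives at most $N$ deliveries and one marked transmission. In total it keeps at most
\[
2H+\theta+N+1\le4\theta
\]
data, by (\ref{ord}).

In Phase IV, a kept datum is visible unless its keeper has $e>s$. By Lem.~\ref{lemstr}(b), at most $2p\nu/s=2^7p^3$ low nodes have $e>s$. They keep at most $2^9p^3\theta=\Delta/32$ data. So at least $\Delta/32=2ps$ data are visible throughout Phase IV. By Lem.~\ref{lemwin},
\[
M\ \ge\ \nu\cdot\frac{2p-1}{2}\ \ge\ Q ,
\]
which is a contradiction.

Thus $\Gamma+M\ge Q$ with probability at least $1/2$. Since $\mathbb E\Gamma=\mathbb EM$, we obtain $\mathbb E\Gamma\ge Q/4=p\Phi/(64n)$. \qed

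\medskip
\noindent\textbf{Theorem \ref{main}} \emph{Proof.}
We first check the census. Fix a node and a time $k$. For $t\le k$, consider the set of nodes whose state at time $t$ reaches it by time $k$. By connectivity, this set grows each time $t$ decreases, until it equals $\V$. After $k$ iterations the node therefore has at least $\min\{k+1,n\}$ records. The first time $k$ at which it has at most $k$ records is exactly $k=n$, and it then has all of them.

So all nodes learn $n$ together, and after every census they compute the same plan. Every rule uses only this plan, local information and received headers. A census header holds at most $n$ records of $O(n\log n)$ bits. A pump header holds $O(n+N)$ entries of $O(\log n)$ bits.

In the finishing part, a datum that is not yet everywhere reaches a new node in each of its iterations. Hence all nodes hold $\D$ when they stop. This part takes $\Phi<64n\Delta\le128n^2/p$ iterations.

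Let $X_j$ be the deficit at the start of the $j$th stage, or $0$ if that stage is not run. Prop.~\ref{propstage} gives
\[
\mathbb EX_{j+1}\le\Big(1-\frac p{64n}\Big)\mathbb EX_j .
\]
We have $X_1\le n^2$, and $X_j\ge1$ whenever stage $j$ is run. Therefore
\[
\mathbf P[\text{more than $j$ stages are run}]\ \le\ n^2e^{-jp/(64n)} .
\]
The number of stages is thus finite with probability one, and its expectation is $O((n/p)\log n)$. It is at most $\lceil64(c+2)(n/p)\ln n\rceil$ with probability at least $1-n^{-c}$.

A stage and its census take $8\nu+n\le17n$ iterations. The total is $O((n^2/p)\log n)$, and $p=\Theta(n^{1/14})$. \qed

\begin{thebibliography}{99}
\bibitem{top} K. Topley, ``Collection and dissemination of data on time-varying digraphs," arXiv:1604.07478, 2016.
\bibitem{dprs} C. Dutta, G. Pandurangan, R. Rajaraman, and Z. Sun, ``Information spreading in dynamic networks," arXiv:1112.0384, 2011.
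\bibitem{klo} F. Kuhn, N. Lynch, and R. Oshman, ``Distributed computation in dynamic networks," in \emph{Proc. STOC}, 2010.
\bibitem{hk} B. Haeupler and F. Kuhn, ``Lower bounds on information dissemination in dynamic networks," arXiv:1208.6051, 2012.
\bibitem{akk} M. Ahmadi, F. Kuhn, S. Kutten, A. R. Molla, and G. Pandurangan, ``The communication cost of information spreading in dynamic networks," arXiv:1806.09847, 2018.
\bibitem{hkar} B. Haeupler and D. Karger, ``Faster information dissemination in dynamic networks via network coding," arXiv:1104.2527, 2011.
\bibitem{dprsv} C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola, ``Global information sharing under network dynamics," arXiv:1409.7771, 2014.
\bibitem{aal} J. Augustine, C. Avin, M. Liaee, G. Pandurangan, and R. Rajaraman, ``Information spreading in dynamic networks under oblivious adversaries," arXiv:1607.05645, 2016.
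\bibitem{agr} Y. Afek, E. Gafni, and A. Ros\'en, ``The slide mechanism with applications in dynamic networks," in \emph{Proc. PODC}, 1992.
\bibitem{al} B. Awerbuch and T. Leighton, ``Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks," in \emph{Proc. STOC}, 1994.
\bibitem{nu} M. J. Neely and R. Urgaonkar, ``Optimal backpressure routing for wireless networks with multi-receiver diversity," \emph{Ad Hoc Networks}, vol. 7, 2009.
\bibitem{bro} A. Z. Broder, ``On the resemblance and containment of documents," in \emph{Proc. Compression and Complexity of Sequences}, 1997.
\end{thebibliography}

\end{document}
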